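# Learning Decision Trees over Arbitrary Tree Patterns by Queries on Least Generalizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision trees and decision lists over tree patterns in which variables may be repeated and their number is unbounded. We prove that they are PAC learnable with membership queries, under every distribution, in time

$$\mathrm{poly}(n,k,1/\varepsilon,1/\delta)\cdot r^{O(\log r)}.$$

Here $n$ bounds the size of an instance, $k$ is the number of leaves, and $r\le k$ is the *overlap*. For a list, the overlap is the largest number of its patterns that match one instance. The time is therefore polynomial, for lists of any length, whenever $r\le 2^{O(\sqrt{\log nk})}$, and it is quasi-polynomial in every case. The number of examples and the length of the hypothesis are always polynomial.

The learner asks only about least generalizations of its examples. The theorem holds in every semilattice in which these are easy to compute and are determined by few examples. We apply it to inference control and to decision trees whose tests are systems of linear equations.

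## 1 Introduction

A program that works by pattern matching tries a sequence of patterns and acts on the first one that fits. [Kobayashi *et al.*, 1993] formalized such programs as *decision lists over tree patterns*, and more generally as decision trees, in order to learn strategies for SLD resolution. Their positive PAC result fixes both the number of nodes and the number of variables. Their learnability results also require the patterns to be *regular*, that is, free of repeated variables. Control strategies do need repeated variables, and for that case they offered a heuristic based on least generalization. They left open whether least generalization can learn the unrestricted class with any guarantee.

For unions of patterns it can, provided that a teacher classifies the generalizations [Arimura *et al.*, 1997]. Two positive examples share a pattern exactly when their least generalization is positive. For lists this test fails. Two examples may obtain the same class from different patterns, while their generalization obtains it from a third pattern further down. Repeated variables add another difficulty. A term can have exponentially many immediate generalizations, so we cannot search through them.

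This paper gives a learning algorithm for the unrestricted class. It never decides which examples share a pattern. A semidefinite program recovers the class of an instance from the classes of its generalizations, without recovering that grouping. Repeating this step would produce exponentially many generalizations. We prevent this by a second use of the same program, which replaces any large family of them by a small one.

Section 2 gives the definitions. Section 3 develops the two steps just described. Section 4 combines them into the learning algorithm and proves the main theorem. Section 5 gives applications, and section 6 discusses earlier work.

## 2 Decision Trees over Tree Patterns and Semilattices

A *tree pattern* is a first-order term, considered up to renaming of variables. Its size is its number of nodes. We write $p\sqsubseteq t$ if $t=\theta(p)$ for some substitution $\theta$. Any two patterns $t,t'$ have a greatest lower bound $t\wedge t'$ in this order, their *least generalization*. It is computable in polynomial time and is no larger than either argument [Plotkin, 1970][Reynolds, 1970].

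We use only the following features of this order.

**Definition 1** Let $(L,\wedge)$ be a meet-semilattice with order $\sqsubseteq$, some of whose elements are called *instances*. We call $L$ *tractable* if the following hold.

1. The relation $\sqsubseteq$, and the meet of any nonempty finite list of instances, are computable in polynomial time.
2. There is a polynomial $h\ge 1$ such that every finite set of more than $h(n)$ instances of size at most $n$ has a member whose deletion leaves its meet unchanged.

Tree patterns are tractable, with every pattern an instance and $h(n)=n+1$. Indeed, the number of nodes minus the number of distinct variables lies between $0$ and $n$, and it falls under every proper generalization [Reynolds, 1970]. If no member of $\{a_1,\dots,a_j\}$ can be deleted, then the chain $a_1,\ a_1\wedge a_2,\ \dots$ descends strictly, so $j\le n+1$.

**Definition 2** A *decision tree over $L$* is a binary tree whose internal nodes carry elements of $L$ and whose leaves carry classes. At a node carrying $p$, an input $y\in L$ goes left if $p\sqsubseteq y$ and right otherwise. We write $\mathrm{leaf}(y)$ for the leaf reached and $f(y)$ for its class. A *decision list* is a tree in which every left child is a leaf.

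A leaf is *open at $y$* if $p\sqsubseteq y$ at every node where the path to that leaf goes left. Let $\mathrm{rank}(y)$ be the number of leaves open at $y$. For a list, this is the number of its patterns that match $y$, counting the final default. The *overlap* of the tree under a distribution is the largest rank of an instance in the support.

**Lemma 1**

(a) $\mathrm{leaf}(y)$ is open at $y$. A leaf open at $y$ is open at every $u\sqsupseteq y$.

(b) If $\mathrm{leaf}(y)$ is open at $u$, then $\mathrm{leaf}(y\wedge u)=\mathrm{leaf}(y)$.

(c) If $\mathrm{leaf}(y)=\mathrm{leaf}(y')$ and $y'\sqsubseteq u$, then $\mathrm{leaf}(y\wedge u)=\mathrm{leaf}(y)$.

**Proof**

Part (a) is immediate. For (b), consider a test $p$ on the path of $y$. If $p\sqsubseteq y$, then also $p\sqsubseteq u$, and so $p\sqsubseteq y\wedge u$. If $p\not\sqsubseteq y$, then $p\not\sqsubseteq y\wedge u$. Part (c) follows from (a) and (b). $\square$

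We use the model of [Valiant, 1984] with membership queries.

**Definition 3** The learner is given $n,k,r,\varepsilon,\delta$. It receives independent examples $(x,f(x))$, where $x$ follows an unknown distribution on instances of size at most $n$. The target tree has at most $k$ leaves and overlap at most $r\le k$. A *membership query* on $y\in L$ returns $f(y)$. With probability at least $1-\delta$, the learner must output a hypothesis of error at most $\varepsilon$. The hypothesis is a program that makes no queries.

One may always take $r=k$. As in [Kobayashi *et al.*, 1993], a tree over tree patterns classifies terms with variables as well as ground terms. Section 5 gives a condition under which ground queries suffice.

## 3 Theoretical Results

Throughout this section $L$ is tractable, the classes are $+1$ and $-1$, and $S$ is a nonempty set of at most $N$ instances of size at most $n$. Logarithms have base 2.

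We adjoin a greatest element $\top$ to $L$, at which every leaf is open. A *mask* is the meet of a subset of $S$, the empty meet being $\top$. Each mask $\mu$ defines a function on $S$,

$$F_\mu(x)=f(x\wedge\mu).$$

The learner can tabulate $F_\mu$ with $N$ queries. By Lemma 1(a), the elements $x\wedge\mu$ reach at most $\mathrm{rank}(\mu)$ different leaves. Our aim is a short program for $F_\top$.

### 3.1 Recovering Signs from Pairwise Colors

**Lemma 2** There is a deterministic polynomial time procedure *Separate* with the following property. Its input is an integer $g\ge1$ and a coloring $\chi$ by $\pm1$ of the unordered pairs from $\{1,\dots,v\}$. It outputs a sign for every element.

Suppose that the elements can be partitioned into at most $g$ groups, each having a sign, so that every pair within a group is colored by the sign of that group. Then fewer than $8g^2$ elements receive a sign different from that of their group.

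**Proof**

For $\sigma=\pm1$ we seek a symmetric $v\times v$ matrix $Z^\sigma$ with entries in $[-2,2]$, such that $Z^\sigma_{ij}=0$ whenever $i\ne j$ and $\chi(i,j)\ne\sigma$. Writing $z^\sigma$ for its diagonal, we require

$$Z^\sigma+\tfrac1v\,\mathrm{Id}-z^\sigma(z^\sigma)^{\mathsf T}\succeq0\quad(\sigma=\pm1),\qquad z^{+}_i+z^{-}_i\ge\frac1{2g}\quad(1\le i\le v).\tag{1}$$

By the Schur complement, the first condition is a linear matrix inequality. So the feasible set is convex and has a polynomial time separation oracle.

Suppose the partition exists. Put $Z^\sigma=\frac1g\sum_G\mathbf 1_G\mathbf 1_G^{\mathsf T}$, summed over the groups $G$ of sign $\sigma$. Then $z^+_i+z^-_i=1/g$. The Cauchy–Schwarz inequality gives $Z^\sigma\succeq z^\sigma(z^\sigma)^{\mathsf T}$, since there are at most $g$ summands.

Now change each free entry by at most $\rho=1/(4gv^2)$. The matrix $Z^\sigma-z^\sigma(z^\sigma)^{\mathsf T}$ changes by at most $4v\rho\le1/v$ in spectral norm, and $z_i^++z_i^-$ changes by at most $1/(2g)$. Hence the feasible set contains a ball of radius $\rho$, and the ellipsoid method finds a feasible point in polynomial time [Grötschel *et al.*, 1988]. If it finds none within its time bound, we output arbitrary signs.

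Give $i$ the sign $\sigma$ for which $z_i^\sigma$ is larger, choosing $+1$ on ties. Then $z_i^\sigma\ge1/(4g)$.

Let $G$ be a group of sign $-\sigma$, and let $W$ consist of its members that receive $\sigma$. The matrix $Z^\sigma$ is diagonal on $W$. Put $\tau=\sum_{i\in W}z^\sigma_i$. Applying (1) to the vector $\mathbf 1_W$ gives

$$\tau^2\le\tau+|W|/v\le\tau+1.$$

So $\tau<2$ and $|W|<8g$. Summing over the groups proves the lemma. $\square$

We next remove the errors. We also allow some pairs to have unreliable colors.

**Definition 4** A *comparison system* is a nonempty finite set $\Omega$ of *items*, each with a *sign* and a *key*, together with a symmetric function $\chi:\Omega\times\Omega\to\{\pm1\}$. It *has $g$ groups* if $\Omega$ can be partitioned into at most $g$ sets such that

1. items in the same set have the same sign, and
2. $\chi(\omega,\omega')$ equals that sign whenever $\omega,\omega'$ lie in the same set and have different keys.

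The algorithms below know the signs, keys and colors. They do not know the partition.

**Lemma 3** Given $g$ and a comparison system with $g$ groups, we can find the following in expected time polynomial in $|\Omega|$, $g$ and the length of an item:

- a set $E$ of $O(g^4\log 2|\Omega|)$ *exceptional* keys;
- a list of $O(g^2\log 2|\Omega|)$ items, called *references*;
- a rule that computes the sign of every item whose key is outside $E$ from the colors between that item and the references.

The length and running time of the rule are polynomial in $g$ and $\log 2|\Omega|$. If condition 2 holds for all pairs within a set, including pairs of identical items, then we can take $E=\emptyset$.

**Proof**

Put $d=128g^2$ and $\eta=1/(8d^2)$. Let $q$ be a distribution on $\Omega$. Call a key *heavy* if its items have total probability greater than $\eta$. There are fewer than $8d^2$ heavy keys. Call an item *light* if its key is not heavy.

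Draw $\omega_1,\dots,\omega_d$ independently from $q$, and draw a position $j$ uniformly. Replace $\omega_j$ by a blank, and delete the remaining items that are not light. We call the resulting list a *panel*. To obtain its *vote* on an item $\omega$, put $\omega$ in the blank, run Separate on the positions of the list, and read the sign given to that position. The *error* of the panel is the $q$-probability of the light items on which its vote is wrong.

The expected error equals the probability that $\omega_j$ is light and gets a wrong vote. When $\omega_j$ is light, filling the blank restores the list of all light items among $\omega_1,\dots,\omega_d$. That list does not depend on $j$. Two of its positions share a key with probability at most $\binom d2\eta\le1/16$. If no two do, Lemma 2 shows that fewer than $8g^2$ positions are wrong. So the expected error is at most

$$\frac1{16}+\frac{8g^2}{d}=\frac18.$$

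By Markov's inequality, a panel has error at most $1/4$ with probability at least $1/2$. We can compute the error, so we draw panels until this happens.

Now give every item weight 1, and perform $T=6(\lceil\log|\Omega|\rceil+1)$ rounds. In each round, let $q$ be proportional to the weights and choose a panel as above. Add the heavy keys to $E$, and double the weight of every light item with a wrong vote.

The total weight grows by a factor of at most $5/4$ in each round. Since $(32/25)^3>2$, its final value is at most

$$|\Omega|(5/4)^T<2^{T/2}.$$

An item whose key is outside $E$ is light in every round. It therefore gets fewer than $T/2$ wrong votes.

The rule takes the majority vote of the $T$ panels. Their members are the references, and the colors among them are stored in the rule. There are at most $dT$ references and $8d^2T$ exceptional keys.

For the last assertion, treat every item as light. Lemma 2 then applies to every list. $\square$

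### 3.2 Lowering the Rank of a Mask

The next procedure expresses $F_\mu$ through one pattern test and masks of smaller rank.

```
Descend(μ, g)
input   a mask μ of rank at most g
output  a set of masks and a decoder
begin
    μ* = μ;
    while some a ∈ S satisfies μ* ⋢ a and F_{μ*∧a} = F_μ do
        μ* = μ* ∧ a;
    Ω = {x ∈ S : μ* ⋢ x};
    if Ω is empty then return the empty set;
    apply Lemma 3 to Ω, with signs F_μ(x),
        colors χ(x,a) = f(x ∧ a ∧ μ*), and E = ∅;
    return {μ* ∧ a : a is a reference};
end
```

**Lemma 4** Descend runs in expected time $\mathrm{poly}(N,n,g)$. It returns $O(g^2\log 2N)$ masks $\nu\sqsubseteq\mu$, each of smaller rank than $\mu$ and each below some member of $S$.

It also yields a decoder that, for every $x\in S$, computes $F_\mu(x)$ from the values $F_\nu(x)$ and the outcome of the test $\mu^*\sqsubseteq x$. The length and running time of the decoder are $\mathrm{poly}(g,\log 2N)$.

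**Proof**

Each $a$ is used at most once in the loop, and $F_{\mu^*}=F_\mu$ throughout. If $\mu^*\sqsubseteq x$, then $F_\mu(x)=f(\mu^*)$, and the decoder stores this constant.

Group the items $x\in\Omega$ by $\mathrm{leaf}(x\wedge\mu^*)$. There are at most $g$ groups. Suppose $x$ and $a$ lie in one group. Lemma 1(c), with $y=x\wedge\mu^*$ and $y'=u=a\wedge\mu^*$, shows that $\chi(x,a)$ is their common sign. Hence Lemma 3 applies with $E=\emptyset$. The colors that its rule needs are $\chi(x,a)=F_{\mu^*\wedge a}(x)$, which are the inputs of the decoder.

It remains to compare ranks. Let $\nu=\mu^*\wedge a$ be returned, and suppose that $\mathrm{rank}(\nu)=\mathrm{rank}(\mu)$. Since $\nu\sqsubseteq\mu$, the same leaves are open at both. For every $x\in S$, the leaf of $x\wedge\mu$ is open at $\mu$, and hence at $\nu$. Lemma 1(b) then gives $F_\nu=F_\mu$. But $a\in\Omega$, so the loop would not have stopped. $\square$

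### 3.3 Compressing a Family of Masks

Each use of Descend multiplies the number of masks. We now show how to bring that number down again. Let $s$ be the least power of two with

$$s\ge\max\{r,\ \log N,\ s_0\},$$

where $s_0$ is a sufficiently large absolute constant. Put $m=s^{10}$ and $[m]=\{1,\dots,m\}$.

Given masks $\nu_1,\dots,\nu_m$ and a nonempty set $R\subseteq[m]$, write $\nu_R=\bigwedge_{i\in R}\nu_i$. We abbreviate $R\cup\{i\}$ to $R+i$.

Halving $[m]$ repeatedly gives a complete binary tree of intervals, which we call *blocks*. A *state* is a pair $(R,I)$ of a nonempty set $R\subseteq[m]$ and a block $I$. Its *value* on $x$ is $F_{\nu_R}(x)$, and its *key* is $R\cap I$. Its *extensions* are the states $(R+i,\{i\})$ with $i\in I\setminus R$.

A nonempty set $B$ of states with a common block $I$ defines a comparison system $\Omega(B)$.

- The items are the pairs $(x,R)$ with $x\in S$ and $(R,I)\in B$. The sign of an item is $F_{\nu_R}(x)$, and its key is $R\cap I$.
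- The *record* of an item consists of its key and the values $F_{\nu_{R+i}}(x)$ for $i\in I\setminus R$.
- Two items with equal keys have color $+1$. Otherwise, let $i$ be the least element on which their keys differ. Exactly one of the two keys lacks $i$, and the color is the value at $i$ in the record of that item.

The color is symmetric and is determined by the two records.

```
Compress(ν_1, ..., ν_m)
input   m masks
output  a set of masks and a decoder
begin
    generate the states ({i},{i}) for i ∈ [m];
    for j = 1 to m do
        for each block I ≠ [m], in order of increasing size, do
            B = the generated states (R,I) with |R| = j;
            if B is not empty then
                apply Lemma 3 to Ω(B) with g = s, obtaining E;
                for each (R,I) ∈ B do
                    if R ∩ I ∈ E then generate (R, parent(I));
                    else generate the extensions of (R,I);
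        end
        generate the extensions of every generated (R,[m]) with |R| = j;
    end
    B = all generated states with block [m];
    if B is empty then return the empty set;
    apply Lemma 3 to Ω(B) with g = s, obtaining E;
    return {ν_R : R ∈ E};
end
```

**Lemma 5** Suppose that $\nu_1,\dots,\nu_m$ all lie below one mask of rank at most $s$. Then Compress runs in expected time $\mathrm{poly}(N,n)\,s^{O(\log s)}$. It returns at most $s^6$ masks, each below some $\nu_i$.

It also yields a decoder that, for every $x\in S$, computes all the values $F_{\nu_i}(x)$ from the values $F_\mu(x)$ of the returned masks $\mu$. The decoder has length $s^{O(1)}$ and runs in time $s^{O(\log s)}$.

**Proof**

*Each $\Omega(B)$ has $s$ groups.* Group the items $(x,R)$ by $\mathrm{leaf}(x\wedge\nu_R)$. All these leaves are open at the common mask, so there are at most $s$ groups.

Let $(x,R)$ and $(x',R')$ lie in one group and have different keys. We may assume that the element $i$ defining their color belongs to $R'\setminus R$. Then $x'\wedge\nu_{R'}\sqsubseteq\nu_i$, and Lemma 1(c) gives

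$$\mathrm{leaf}(x\wedge\nu_R\wedge\nu_i)=\mathrm{leaf}(x\wedge\nu_R).$$

So their color $F_{\nu_{R+i}}(x)$ is their common sign.

*Few states are generated.* For a block $I$, define a partition $\Pi(I)$ of $[m]$ as follows. It contains the sibling of every block on the path from $I$ up to, but excluding, the root. It also contains the two halves of $I$, or $I$ itself if $I$ is a singleton. Thus $|\Pi(I)|\le\log m+1$.

At any moment, let $\mathcal A$ consist of $\emptyset$, $[m]$, and all exceptional keys found so far. We claim that every generated state $(R,I)$ has this property:

$$\text{for each }J\in\Pi(I)\text{ there is }A\in\mathcal A\text{ with }R\cap J=A\cap J.\tag{2}$$

There are three ways in which a state is generated.

- For an initial state $(\{i\},\{i\})$, use $A=[m]$ on $\{i\}$ and $A=\emptyset$ elsewhere.
- Suppose $(R,\mathrm{parent}(I))$ is generated from $(R,I)$. On the block $I$, use the exceptional key $R\cap I$. Every other block of $\Pi(\mathrm{parent}(I))$ belongs to $\Pi(I)$.
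- Suppose $(R+i,\{i\})$ is generated from $(R,I)$. On $\{i\}$, use $A=[m]$. Every other block of $\Pi(\{i\})$ avoids $i$ and is contained in a block of $\Pi(I)$, because $i\in I$. It inherits a suitable $A$ from that block.

This proves (2). Hence at most $2m\,|\mathcal A|^{\log m+1}$ states have been generated at any moment.

Lemma 3 is applied at most $2m^2$ times. We show by induction that each application yields at most $s^6$ exceptional keys. If this holds for all earlier applications, then $|\mathcal A|\le2+2m^2s^6\le s^{27}$. The number of states so far is then at most

$$2s^{10}\cdot s^{27(10\log s+1)}=s^{O(\log s)},\tag{3}$$

which is at most $2^s$ because $s\ge s_0$. The next comparison system therefore has at most $N2^s\le2^{2s}$ items. Lemma 3 yields $O(s^5)\le s^6$ exceptional keys.

This completes the induction. So (3) bounds the total number of states, and the bounds on the running time and on the number of returned masks follow.

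*The decoder.* For each application of Lemma 3, store the exceptional keys, the rule, and the records of the references. This takes $s^{O(1)}$ bits.

The stored keys suffice to regenerate all the states. The decoder computes their values on $x$ in decreasing lexicographic order of $(|R|,|I|)$.

- If the key is exceptional and $I=[m]$, the value is an input.
- If the key is exceptional and $I\ne[m]$, the value is copied from $(R,\mathrm{parent}(I))$.
- Otherwise, all extensions of $(R,I)$ were generated and have already been evaluated. Their values give the record of $(x,R)$, and hence its colors with the references. The stored rule gives the value.

By induction along this order, every value is correct when $x\in S$. The values of the initial states are the required outputs. $\square$

## 4 A Learning Algorithm

We alternate the two procedures until no masks remain.

```
Fit(S)
input   a set S of instances
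output  a program that agrees with f on S
begin
    for each mask α returned by Descend(⊤, k) do
        M = {α};
        while M is not empty do
            M' = the union of Descend(μ, s) over all μ ∈ M;
            if M' is empty then M = ∅;
            else M = Compress(M', padded to m masks by repetition);
        end
    end
    return the composition of all the decoders, in reverse order;
end
```

**Lemma 6** Fit runs in expected time $\mathrm{poly}(N,n,k)\,s^{O(\log s)}$ and returns a program that agrees with $f$ on $S$.

The program is specified by $h(n)\cdot\mathrm{poly}(k,\log 2N)$ members of $S$ and $\mathrm{poly}(k,\log 2N)$ further bits. It makes no queries, and it runs on any instance of size at most $n$ in time $\mathrm{poly}(n,k,\log 2N)\,s^{O(\log s)}$.

**Proof**

There are $O(k^2\log 2N)$ masks $\alpha$. Each lies below a member of $S$, so it has rank at most $r\le s$. Fix one of them. All masks in its while loop lie below $\alpha$, so the rank hypotheses of Lemmas 4 and 5 hold.

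If $|M|\le s^6$, then $|M'|\le s^6\cdot O(s^2\log 2N)\le m$, and Compress restores $|M|\le s^6$. Descend strictly lowers the largest rank, and Compress does not raise it. So the loop ends after at most $r$ iterations.

The last family is empty, so the last decoders need no values $F_\mu(x)$ as input. Applying the decoders in reverse order gives $F_\alpha(x)$ for each $\alpha$, and finally $F_\top(x)=f(x)$, for every $x\in S$.

The resulting program inspects $x$ only through the tests $\mu^*\sqsubseteq x$, one for each call of Descend. There are $\mathrm{poly}(k,\log 2N)$ calls. By Definition 1, deleting redundant members expresses each $\mu^*$ as the meet of at most $h(n)$ members of $S$. The rest of the program consists of the decoders and their wiring. The stated bounds follow from Lemmas 4 and 5. Separate halts on every input, so the time bound also holds outside $S$. $\square$

**Theorem 1** Let $L$ be tractable. Decision trees over $L$ with at most $k$ leaves, overlap at most $r$, and any number of classes are PAC learnable with membership queries, under every distribution, with the following resources.

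1. The number of examples and the length of the hypothesis are $\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$.
2. The running time, the number of queries, and the time to evaluate the hypothesis are at most $\mathrm{poly}(n,k,1/\varepsilon,1/\delta)\cdot r^{O(\log r)}$.
3. Every query is a meet of examples.

**Proof**

Draw $N$ examples, and let $S$ be the set of their instances. At most $k$ classes occur. For each such class $c$, regard the leaves of class $c$ as $+1$ and all others as $-1$, and run Fit. The hypothesis outputs the first class whose program answers $+1$, or the first class if none does. It agrees with every example.

By Lemma 6, the hypothesis is a fixed function of a sequence of $D$ labeled examples and a string of $b$ bits. After padding, we may take $D$ and $b$ to depend only on $n,k,N$, with

$$D,\ b\le h(n)\cdot\mathrm{poly}(k,\log 2N).$$

Fix the $D$ sample positions and the string. The hypothesis they determine is independent of the examples at the other positions. If its error exceeds $\varepsilon$, it agrees with all of those examples with probability at most $(1-\varepsilon)^{N-D}$. So the probability of returning a hypothesis of error greater than $\varepsilon$ is at most

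$$N^D\,2^b\,e^{-\varepsilon(N-D)}.$$

Since $D$ and $b$ grow only polylogarithmically in $N$, this is at most $\delta/2$ for a suitable $N=\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$.

We have $s\le2\max\{r,\log N,s_0\}$ and $(\log N)^{O(\log\log N)}=O(N)$. Hence

$$s^{O(\log s)}\le O(N)\cdot r^{O(\log r)}.$$

Finally, stop the algorithm if it exceeds $2/\delta$ times its expected time bound. This happens with probability at most $\delta/2$. Every query made in section 3 has the form $x\wedge\mu$ with $x\in S$ and $\mu$ a mask, which proves part 3. $\square$

## 5 Applications

Our first application is the class that motivated the problem.

**Corollary 1** Decision trees and lists over arbitrary tree patterns are PAC learnable with membership queries, from polynomially many examples, in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)\cdot k^{O(\log k)}$. The time is polynomial in all parameters whenever the overlap is $2^{O(\sqrt{\log nk})}$.

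In inference control, an instance is a selected subgoal and its class is the rule to apply. A query shows the teacher a generalization of observed subgoals and asks which rule the strategy selects for it. The strategy may use the same rule in many places, and it may compare arguments through repeated variables. Its length affects the running time only polynomially. The remaining cost depends on how many of its patterns compete for one subgoal.

A teacher who can classify only ground terms suffices if one functor is known to be unused.

**Corollary 2** Suppose that the alphabet contains a constant $c$ and a known unary functor $\phi$ that does not occur in the target. Then Corollary 1 holds with ground queries only.

**Proof**

Let $y$ be a query, so that its size is at most $n$. Let $\theta$ replace its $j$th variable $X_j$ by $\phi^{jn}(c)$, for $j\ge1$. We show that $f(\theta(y))=f(y)$.

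First, $\theta$ is injective on the subterms of $y$. Otherwise, take a smallest pair of different subterms with the same image. One of them is a variable $X_j$, since otherwise a pair of their arguments would be smaller. The other must be $\phi^i(c)$ or $\phi^i(X_l)$ with $0\le i<n$. Thus $jn=i$ or $jn=i+ln$. This forces the other subterm to be $X_j$ as well, a contradiction.

Now let $p$ be a pattern of the target with $p\sqsubseteq\theta(y)$. Since $\phi$ does not occur in $p$, every functor of $p$ matches a functor already present in $y$. By injectivity, repeated variables of $p$ match equal subterms of $y$. So $p\sqsubseteq y$. The converse is clear, and therefore $y$ and $\theta(y)$ pass the same tests. $\square$

The theorem also applies to numerical tests, with ordinary queries on points.

**Corollary 3** Consider decision trees on $\mathbb Q^v$ in which each node tests whether the input satisfies a system of linear equations. For inputs of at most $n$ bits, such trees with $k$ leaves are PAC learnable with membership queries on points in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)\cdot k^{O(\log k)}$.

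**Proof**

Tests with no solutions can be removed. Let $L$ consist of the nonempty affine subspaces, with $p\sqsubseteq y$ when $y\subseteq p$. The instances are the points, and the meet is the affine hull. This semilattice is tractable, since among more than $v+1$ points one lies in the affine hull of the others.

To answer a query on $y=u_0+\mathrm{span}(u_1,\dots,u_j)$, where $j\le v$, consider the points

$$y(t)=u_0+tu_1+\dots+t^ju_j.$$

A test subspace that contains $y$ contains all these points. A test subspace that does not contain $y$ has a defining equation that restricts to a nonzero polynomial in $t$ of degree at most $v$. Hence $y(t)$ and $y$ reach the same leaf for all but at most $kv$ values of $t$. The majority class over $t=1,\dots,2kv+1$ is therefore $f(y)$. $\square$

Taking $L=\{0,1\}^n$ with coordinatewise conjunction gives the bounds of Theorem 1 for decision trees and lists whose tests are monotone terms of any length.

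## 6 Related Research

[Kobayashi *et al.*, 1993] prove polynomial time PAC learnability for lists of regular patterns when the numbers of nodes and variables are fixed. They also prove a hardness result, assuming $NP\ne RP$, when the number of variables is unbounded. Theorem 1 does not conflict with it, since we use queries and a different form of hypothesis.

The closest positive results concern unions of ordered tree patterns, which are exactly learnable in polynomial time with queries [Arimura *et al.*, 1997][Amoth *et al.*, 1998]. A union is a list in which all patterns but the default have the same class. [Helmbold *et al.*, 1990] learn nested differences of an intersection-closed class from examples alone. In our setting these are the lists whose patterns form a chain.

On the Boolean cube, functions of $k$ terms can be learned in time $n^{O(k)}$ from examples [Blum and Singh, 1990] and in time $\mathrm{poly}(n,2^k)$ with queries [Beimel *et al.*, 2000]. [Guijarro *et al.*, 2001] study monotone term decision lists and learn them for constant $k$ and for a restricted subclass. [Alman *et al.*, 2025] learn $k$-term DNF in time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$. Our theorem does not improve that result, because for DNF our queries would be partial assignments. The decision tree algorithms of [Ehrenfeucht and Haussler, 1989] and [Bshouty, 1995] concern nodes that test a single attribute. For general trees or lists over tree patterns, we know of no published bound that is polynomial in $n$ and subexponential in $k$.

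Several ingredients of the proof are borrowed.

- The program (1) is a relaxed form of the theta body of [Lovász, 1979] and [Grötschel *et al.*, 1988]. The bound on $\tau$ is its standard clique inequality.
- That a partition of a graph into a dense part and a sparse part is nearly unique is the observation behind the sparse–dense partitions of [Feder *et al.*, 2003].
- Lemma 3 combines a leave-one-out argument, as in [Haussler *et al.*, 1994], with boosting [Freund and Schapire, 1997].
- The generalization bound in Theorem 1 is the compression argument of [Littlestone and Warmuth, 1986].
- [Gopalan *et al.*, 2016] evaluate functions of low sensitivity by repeatedly inferring a value from neighboring values. Compress has this form, although our functions may have high sensitivity. Its schedule of blocks resembles the recursion of [Bennett, 1989].

## 7 Conclusion

We have shown that queries on least generalizations suffice to learn decision trees over arbitrary tree patterns. Repeated variables need no special treatment, since the proof uses only the semilattice of patterns. The sample and the hypothesis always have polynomial size, and the time is polynomial apart from a factor $r^{O(\log r)}$ in the overlap.

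We have not obtained polynomial time for every overlap. The extra factor arises only in the count (3) of intermediate states, so a polynomial version of Lemma 5 would remove it. Our hypothesis is also not itself a decision list, and the exponents of our polynomials are too large for practical use. Whether the same bounds are possible for exact learning with equivalence queries remains open.
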